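# Influence Can Need Infinitely Many Reports and Is NP-Hard to Detect in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A user whose interests conflict with a learner's can affect the learned model only through credible reports. With one parameter, quadratic losses and a constant bias, two reports suffice whenever influence is possible, so influence is easy to detect. We ask how many reports influence needs with more parameters. Already with two, there is no bound. For every $m\ge4$, some prior on $m$ points has a unique influential equilibrium outcome, and it uses $m-1$ reports. For some compactly supported prior, the unique influential outcome uses infinitely many. We then prove that detecting influence in the plane is NP-hard, with unrestricted reports and randomized strategies. It is NP-hard even to distinguish priors where nothing can be communicated from priors where all but an exponentially small fraction of the variance can be. The hardness holds for finite priors and for piecewise-constant densities.

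## 1 Introduction

Users who distrust the owner of an ML system have a reason to distort the data they submit. An owner who expects this has a reason to discount the data. Before either side optimizes anything, it should know whether any report can still change the deployed model.

Aryal, Termehchy, Vakilian and Winslett [1] formalize this interaction as a cheap-talk game and call a setting *influential* if reports matter in some equilibrium. They characterize influence in one dimension and establish it for spherically symmetric priors in higher dimensions. Both arguments produce an equilibrium with two reports. If a bounded number of reports always sufficed, a general test for influence would only have to inspect small equilibria.

We show that no such bound exists once the model has two parameters. In our examples, the coarsest distinction between users is credible only if many much finer distinctions are communicated along with it. The same mechanism can make credibility depend on the solution of an NP-complete problem. This locates the boundary of tractability for finite priors: detecting and optimizing influence take polynomial time in one dimension and are NP-hard in every higher dimension.

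## 2 Related Work

The game is the multidimensional version of the quadratic model of Crawford and Sobel [2]. In their scalar model, the possible equilibrium sizes form an interval $\{1,\dots,N\}$. In several dimensions, informative equilibria have been constructed under symmetry or state-independent preferences [3, 4], for a planar uniform prior [5], and with linear strategies for certain product priors [6]. Levy and Razin [7] show that large conflicts can limit communication. These results construct equilibria or bound communication from above. Ours bound from *below* the size of every influential equilibrium.

The closest hardness result is due to Babichenko, Talgam-Cohen, Xu and Zabarnyi [8]. They prove that it is NP-complete to decide whether an equilibrium improves on no communication, when the input includes arbitrary payoff tables. Here the payoffs are the standard quadratic ones, the bias is fixed, and the only input is a prior in the plane.

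Aryal et al. [1] prove NP-hardness of finding the best equilibrium with *at most $k$ reports* when $d\ge3$. Their bias is orthogonal to the support of the prior, so full revelation solves their instances if the cap is removed. We need no cap, reach $d=2$, and obtain hardness of existence and of every multiplicative approximation.

## 3 Model

**Types and losses.** We use the reduced form of [1]. The user's private dataset determines a learner-optimal parameter $w\in\mathbb R^d$, the user's *type*, with a compactly supported prior $\pi$. The user sends a costless report and the learner deploys an *action* $a\in\mathbb R^d$. The learner loses $|a-w|^2$ and the user loses $|a-w-b|^2$, where $b\ne0$ is the bias.

**Equilibria.** The learner's best response is the posterior mean. We identify reports that induce the same action, and call the posterior given an action its *cell*. Unused reports can be answered like any used one.

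**Definition 3.1.** An *equilibrium* is a joint law of $(w,a)$, with $w\sim\pi$ and $a$ taking values in a set $\mathcal A$, such that the cell of each $a\in\mathcal A$

1. has mean $a$, and
2. is concentrated on types $w$ for which $a$ is a nearest point of $\mathcal A$ to $w+b$.

It is *deterministic* if $a$ is a function of $w$, and *influential* if $a$ is not almost surely constant. Its *number of reports* is the number of values of $a$, ignoring null sets.

**Gain.** The user's expected loss is $|b|^2+\mathbb E|a-w|^2$. Hence both parties improve on no communication by the same *gain* $\operatorname{Var}(\pi)-\mathbb E|a-w|^2$, where $\operatorname{Var}(\pi)=\mathbb E|w-\mathbb Ew|^2$. The gain is positive exactly when the equilibrium is influential.

**Example 3.1.** Let $b=(5,0)$, and let the types be $g=(-9,-3)$ and $0$. The ideal action of $g$ is $(-4,-3)$, at distance $5$ from both types. Full revelation is therefore an equilibrium, but only just. If a small additional mass pulled the action $0$ toward $(-4,-3)$, type $g$ would deviate.

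## 4 The Number of Reports Needed for Influence

*Problem 1: How many reports can the smallest influential equilibrium have?*

### 4.1 Single Dimension

The scalar case is known in substance. Frug [9] shows that optimal equilibria with finitely many states are deterministic, and the reduction to two reports parallels [1, 2]. We include a short proof, using a monotone adjustment in the spirit of Chen and Gordon [10].

**Proposition 4.1.** *Let $d=1$ and let $\pi$ be finite. For every equilibrium, some deterministic equilibrium has at least the same gain. If an influential equilibrium exists, then a deterministic one with two reports exists.*

### 4.2 Multiple Dimensions

For a prior on $m$ points, $m$ reports always suffice for influence, by the Carathéodory argument of [8]. Discard any cell equal to the prior, and write the prior as a mixture of at most $m$ remaining cells. In the plane this bound is tight to within one.

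**Theorem 4.2.** *Let $d\ge2$ and $b\neq0$.*

1. *For every $m\ge4$, some prior on $m$ points has exactly one influential equilibrium, and that equilibrium has $m-1$ reports.*
2. *Some compactly supported prior has exactly one influential equilibrium, and that equilibrium has infinitely many reports.*

Informally, we add light types to Example 3.1. They are placed so that nothing can be communicated unless the two heavy types separate. Separation is credible only if a light *sensor* type pools with the second heavy type. The sensor does so only if no action lies inside a certain disk. The remaining types, the *anchors*, lie on the boundary of that disk. Pooling any two of them creates an action inside the disk and destroys all communication. The proofs are in Appendix B.

## 5 The Influence Detection Problem

*Problem 2: Given a prior, decide whether an influential equilibrium exists, and approximate the largest gain.*

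### 5.1 Single Dimension

**Algorithm.** By Proposition 4.1, it suffices to test the $m-1$ ways of cutting the sorted support in two. The proposition also shows that the $O(m^3)$ dynamic program of [1], which searches deterministic equilibria, finds the largest gain among all equilibria.

### 5.2 Multiple Dimensions

We reduce from the NP-complete problem PARTITION [11]: given positive integers $q_1,\dots,q_n$, are there signs $e_i\in\{\pm1\}$ with $\sum_i e_iq_i=0$?

**Theorem 5.1.** *Let $d=2$ and $b=(5,0)$. From an instance of PARTITION one can compute, in polynomial time, a rational prior $\pi$ on $m=5n+4$ points and a rational $\delta>0$ with the following properties.*

1. *If the answer is yes, some deterministic equilibrium has gain at least $(1-2^{-m})\operatorname{Var}(\pi)$.*
2. *If the answer is no, there is no influential equilibrium.*
3. *Every influential equilibrium has at least $n+2$ reports.*

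*All three properties persist if the mass of each point is spread arbitrarily over the disk of radius $\delta$ around it.*

Informally, each integer gets two anchors, which may pool or separate. The choice determines which of two sensors joins the second heavy type. The first heavy type is split into two nearby types, whose incentive constraints bound $\sum_i e_iq_i$ from above and from below. The proof is in Appendix C.

**Corollary 5.1.1.** *For every fixed $d\ge2$, deciding influence for finite priors is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the largest gain within any multiplicative factor. For $d=2$, the same holds for piecewise-constant densities, and no bounded number of reports suffices for influence under such densities.*

For $d>2$, embed the prior and the bias in a plane; all posterior means stay in that plane. For densities, spread each point uniformly over a square of side $\delta$.

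## References

[1] N. Aryal, A. Termehchy, A. Vakilian, M. Winslett. Learning with conflicts of interest. arXiv:2605.15504, 2026.

[2] V. Crawford, J. Sobel. Strategic information transmission. *Econometrica*, 1982.

[3] A. Chakraborty, R. Harbaugh. Comparative cheap talk. *Journal of Economic Theory*, 2007.

[4] A. Chakraborty, R. Harbaugh. Persuasion by cheap talk. *American Economic Review*, 2010.

[5] S. Sémirat. Strategic information transmission despite conflict. *International Journal of Game Theory*, 2019.

[6] E. Kazıklı, S. Gezici, S. Yüksel. Signaling games in multiple dimensions: geometric properties of equilibrium solutions. arXiv:2108.05240.

[7] G. Levy, R. Razin. On the limits of communication in multidimensional cheap talk: a comment. *Econometrica*, 2007.

[8] Y. Babichenko, I. Talgam-Cohen, H. Xu, K. Zabarnyi. Algorithmic cheap talk. arXiv:2311.09011.

[9] A. Frug. A note on optimal cheap talk equilibria in a discrete state space. *Games and Economic Behavior*, 2016.

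[10] Y. Chen, S. Gordon. Information transmission in nested sender–receiver games. *Economic Theory*, 2015.

[11] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

## A Limitations and Future Work

The reduction uses exponentially small numbers written in binary. It does not establish strong NP-hardness, or hardness when incentives may be violated by an inverse-polynomial amount. We do not claim membership in NP. Our densities have disconnected support, and we do not know whether log-concave priors can also require many reports.

## B Missing Proofs of Section 4

Any two actions $a,a'$ of an equilibrium satisfy

$$2\,|b\cdot(a'-a)|\le|a'-a|^2. \tag{1}$$

This appears as Lemma 7(i) of [6]. To prove it, average $|a-w-b|^2\le|a'-w-b|^2$ over the cell of $a$, and then exchange $a$ and $a'$.

### B.1 Proof of Proposition 4.1

Assume $b>0$. By (1) there are finitely many actions $a_1<\dots<a_k$. Their cells are ordered, and consecutive cells share at most one point. Call an ordered splitting of $\pi$ into cells with means $a_i$ *admissible* if the largest type of each cell $i<k$ is at most $\theta_i=(a_i+a_{i+1})/2-b$. Every equilibrium is admissible.

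Suppose the smallest type $w$ of cell $i+1$ satisfies $w\le\theta_i$. Move all its mass in that cell to cell $i$. Since $a_i\le w$, we have $a_{i+1}\ge w+2b$, so cell $i+1$ stays nonempty and keeps its largest type. Both means weakly increase, so admissibility is preserved. The learner's loss falls, because $w$ was closer to $a_i$ than to $a_{i+1}$.

Each move raises the smallest type of one cell and lowers none, so the process stops. At that point each cell $i$ lies weakly below $\theta_i$ and cell $i+1$ lies strictly above it. This is a deterministic equilibrium with $k$ reports.

For the second claim, first merge cells $2,\dots,k$. The merged mean is at least $a_2$, so the splitting remains admissible, and the same process applies. ∎

### B.2 A Class of Priors with Rigid Equilibria

From now on, masses are unnormalized, $O(\cdot)$ hides absolute constants, and $\varepsilon>0$ is below a sufficiently small absolute constant. Fix

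$$b=(5,0),\quad g=(-9,-3),\quad u=g+b=(-4,-3),\quad f=(1,-3),\quad X=(-7,7),\quad Y=(-5,7).$$

Then $u\cdot g=45$, $u\cdot f=5$, $u\cdot X=7$ and $u\cdot Y=-1$. The user's losses among the four basic points are:

| type \ action | $g$ | $0$ | $X$ | $Y$ |
|---|---|---|---|---|
| $g$ | 25 | 25 | 109 | 101 |
| $0$ | 205 | 25 | 193 | 149 |
| $X$ | 149 | 53 | 25 | 9 |
| $Y$ | 181 | 49 | 49 | 25 |

**Definition B.1.** A *lock* is a prior made of countably many *clusters*. Each cluster has a nominal position, and its mass is spread arbitrarily within distance $\delta$ of that position. The clusters are:

- two *guards* of mass $1$ at $g\pm hf$, where $0\le h\le\varepsilon^2$;
- a *pivot* of mass $\varepsilon$ at $v$, where $0<|v|\le\varepsilon^2$ and $u\cdot v\ge|v|/10$;
- *light* clusters of total mass at most $\varepsilon^3$, each an *anchor* within $\varepsilon^2$ of $X$ or a *sensor* within $\varepsilon^2$ of $Y$.

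We require $0\le\delta\le\varepsilon|v|$, and write $u_\pm=u\pm hf$. A cluster *uses* an action if it has a positive share of that action's cell.

**Lemma B.1.** *Every influential equilibrium of a lock has the following properties.*

*(a) The pivot uses a single action $a_v$. Every other cell contains only guards or only light clusters. If a cell of the latter kind (a* light cell*) exists, then no anchor uses $a_v$.*

*(b) Let $L$ be the guard mass in the pivot's cell. Let $N$ be the sum of mass times nominal position over the rest of that cell. Then $|a_v|=O((|N|+\delta)/\varepsilon)$ and, for both signs,*

$$u_\pm\cdot N+40L\le |N|^2/\varepsilon+O(\delta). \tag{2}$$

*Proof.* Let $p\in\{g,0\}$, and let $a,a'$ be distinct actions within $1/10$ of $p$. By (1), their difference $\Delta=a'-a$ satisfies

$$|\Delta_1|\le|\Delta|/50. \tag{3}$$

Type $w$ gains $2\Delta\cdot(w+b-\frac{a+a'}2)$ by switching from $a$ to $a'$. The vector in parentheses has first coordinate at most $15$ in absolute value. Hence:

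> (∗) A type at least $2$ higher than $p$ strictly prefers the higher of the two actions. A type at least $2$ lower strictly prefers the lower one.

Call an action *low* if it is within $1/10$ of $g$.

**Step 1: all low actions equal $g+O(\varepsilon)$, and some action is not low.** By averaging, some cell has non-guard share at most $\varepsilon$. Its action is $g+O(\varepsilon)$ and is used by a guard. Therefore

$$|a-u|\ge5-O(\varepsilon)\ \text{ for every action } a,\qquad |a-u|\le5+O(\varepsilon)\ \text{ if a guard uses }a. \tag{4}$$

If this is the only low action, the claim follows because the equilibrium is influential.

Otherwise take any two low actions, with $a'$ higher than $a$. By (∗), the cell of $a$ contains only guards. Let $\theta$ be the non-guard share of the cell of $a'$. Then $\Delta_1\ge1.9\theta-O(\varepsilon^2)$ and $|\Delta|\le11\theta+O(\varepsilon^2)$, so (3) gives $\theta=O(\varepsilon^2)$. Thus every low cell has non-guard share $O(\varepsilon^2)$. These cells cannot hold the pivot's mass $\varepsilon$, so some action is not low.

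**Step 2: only guards use low actions.** In each of the last three rows of the table, the first entry exceeds the others by at least $12$. By convexity, a cell with non-guard share $\theta$ gives every non-guard type a loss at least $12\theta-O(\varepsilon^2)$ below its loss at $g$. An action that is not low has $\theta\ge1/120$. By Step 1, non-guards strictly prefer such an action to every low action.

Low actions therefore lie within $\delta$ of the segment $[g-hf,g+hf]$. Since $|f_1|=|f|/\sqrt{10}$, (3) shows that they are within $O(\delta)$ of one another.

**Step 3: the pivot's actions are $O(\varepsilon)$.** By averaging, the pivot uses a cell whose light share is at most $\varepsilon^2$. Its action is within $O(\varepsilon^2)$ of $\lambda g$ for some $\lambda\in[0,1]$. We have $|\lambda g-u|^2=25-90\lambda(1-\lambda)$, and the action is not low. So (4) gives $\lambda=O(\varepsilon)$.

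Every action used by the pivot is then within $5+O(\varepsilon)$ of $(5,0)$, so its first coordinate is at least $-O(\varepsilon)$. All other clusters have first coordinate below $-4.9$. Hence every pivot cell has non-pivot share $O(\varepsilon)$ and action $O(\varepsilon)$. The pivot cells have total mass at most $2\varepsilon$.

**Step 4: the remaining cells.** Suppose a cell without the pivot contains both a guard and a light cluster. Up to $O(\varepsilon^2)$, its action is a point $g+(\alpha,\beta)$ of the triangle $gXY$, so $0\le\alpha\le0.4\beta$. By (4),

$$\alpha^2+\beta^2\le10\alpha+O(\varepsilon)\le4\beta+O(\varepsilon).$$

So the action has first coordinate at most $-7.4+O(\varepsilon)$ and second coordinate at most $1+O(\varepsilon)$. A light type loses more than $60$ there, but at most $53+O(\varepsilon)$ at a pivot action. This is a contradiction.

If a light cell exists, it offers anchors a loss of at most $25+O(\varepsilon^2)$. They then use no pivot action.

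**Step 5: the pivot uses one action.** For now let $L$ be the guard mass in all pivot cells. Both guards use low actions. The mean of the low actions is $g+O(\varepsilon^2L+\delta)$, so by Step 2 each low action has this form. Since $|g-u_\pm|=|u_\pm|$, the guards' incentives imply that every pivot action $a$ satisfies

$$u_\pm\cdot a\le|a|^2/2+O(\varepsilon^2L+\delta). \tag{5}$$

Suppose there are at least two pivot actions. If a guard uses one of them, call it $a$. By (∗), it is lower than all the others and its cell holds all of $L$. If no guard uses one, let $a$ be the lower of any two. In both cases (∗) shows that no light cluster uses $a$.

Let $\varphi=O(\varepsilon)$ be the guard share of this cell, so that $L\le2\varepsilon\varphi$. Then

$$u\cdot a\ge(1-\varphi)|v|/10+44\varphi-O(\delta)\ge(|v|+\varphi)/20.$$

But averaging (5) over the two signs gives $u\cdot a\le O(\varepsilon)(|v|+\varphi)$. Since $v\ne0$, this is a contradiction. This proves (a).

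**Step 6: the inequality.** Let $P\in[\varepsilon,2\varepsilon]$ be the mass of the pivot's cell. Then $a_v=(N+Lg')/P+O(\delta)$ for some $g'=g+O(\varepsilon^2)$. Multiplying (5) by $P$ gives

$$u_\pm\cdot N+44L\le|N|^2/P+100L^2/P+O(\varepsilon^2L+\delta).$$

Since $L/P=O(\varepsilon)$, this proves (2). Finally $|N|=O(\varepsilon^3)$, so (2) gives $L=O(|N|+\delta)$ and hence the bound on $a_v$. ∎

### B.3 Proof of Theorem 4.2

By rotating, scaling and restricting to a plane, we may take $d=2$ and $b=(5,0)$. Let $K=m-3$ for part 1 and $K=\infty$ for part 2.

**Construction.** Take $h=\delta=0$, so the guards form one point. Place a sensor of mass $\varepsilon^4$ at $Y$, and the pivot at $v=-\varepsilon^3Y$. For each integer $1\le k\le K$, place an anchor of mass $\varepsilon^42^{-k}$ at

$$x_k=\Big(-\sqrt{49-z_k^2},\ 7+z_k\Big),\qquad z_k=\varepsilon^210^{-k}.$$

This is a lock on $K+3$ points. The anchors and the origin lie on the circle of radius $7$ around $Y+b=(0,7)$.

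**Existence.** Pool the pivot with the sensor, which gives the action $0$, and reveal every other point. This uses $K+2$ reports.

The guard is indifferent between $g$ and $0$, and the sensor between $0$ and each $x_k$. By the table, the only deviation left to check is from $x_k$ to $x_j$. It is unprofitable if $10(x_j-x_k)_1\le|x_j-x_k|^2$. The left side is positive only when $z_j\ge10z_k$, and then

$$10(x_j-x_k)_1\le\tfrac{10}{13}(z_j^2-z_k^2)\le\tfrac{10}{13}\cdot\tfrac{11}{9}(z_j-z_k)^2<|x_j-x_k|^2 .$$

**Uniqueness.** Take any influential equilibrium. Let $\theta\le2\varepsilon^4$ be the sensor mass outside the pivot's cell plus the anchor mass inside it. Then $u\cdot N\ge\theta$ and $|N|\le10\theta$, so (2) gives

$$\theta+40L\le100\theta^2/\varepsilon\le200\varepsilon^3\theta.$$

Hence $\theta=L=0$ and $a_v=0$. The sensor uses $0$, so no action lies strictly inside the circle. Every light cell contains only anchors, so by strict convexity of the disk it contains a single anchor. This is the equilibrium above. ∎

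## C Missing Proofs of Section 5

We prove Theorem 5.1 directly for an arbitrary spreading of the points.

### C.1 Construction

Let $\varepsilon$ be $2^{-m}$ times a sufficiently small rational constant, and set

$$h=\varepsilon^2,\quad \Lambda=50n,\quad z_i=3^i\Lambda\ \ (0\le i\le n+1),\quad Z=z_{n+1},\quad \tau=\varepsilon^3/Z^2,\quad \mu=\varepsilon^4/n.$$

**Anchors.** Write $x(t)=(-7,\,7+\tau t)$. Item $i\in\{1,\dots,n\}$ has two anchors of mass $\mu$, at $x(z_i\pm3)$.

**Sensors.** There is one sensor for each of the *windows*

$$A_i=(z_i-2,\,z_i+2),\qquad B_i=(z_i-6,\,z_i-1)\qquad(1\le i\le n),$$
$$C_i=(z_i+4,\,z_{i+1}-4)\qquad(0\le i\le n).$$

For a window $I=(t,t')$ with midpoint $\bar t$, let $c=(\tau\bar t+\tau^2tt'/14,\ 7+\tau\bar t)$. This is the center of the circle through $0$, $x(t)$ and $x(t')$. The sensor's position is $y_I=c-b=Y+O(\varepsilon^3)$. For an action $a=(-7+\tau^2\sigma,\ 7+\tau\zeta)$, expanding gives

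$$\frac{|a-c|^2-|c|^2}{\tau^2}=(\zeta-t)(\zeta-t')-\sigma\,(14+2c_1-\tau^2\sigma). \tag{6}$$

In particular, $y_I$ strictly prefers $x(\zeta)$ to $0$ exactly when $\zeta\in I$.

**Sensor masses.** Let $\hat y_I=y_I/(-u\cdot y_I)$, so that $u\cdot\hat y_I=-1$. With $r=\tau^2tt'/14$,

$$f\cdot\hat y_I=\frac{-26-2\tau\bar t+r}{1+7\tau\bar t+4r}=-26+180\tau\bar t+O(\varepsilon^3\tau).$$

Hence $f\cdot(\hat y_{A_i}-\hat y_{B_i})=630\tau+O(\varepsilon^3\tau)>0$. Give the sensors $A_i$ and $B_i$ the *weight* $\omega_i$, and each $C_i$ the weight $\omega_0$, where

$$\omega_i=\frac{2q_i}{f\cdot(\hat y_{A_i}-\hat y_{B_i})},\qquad \omega_0=1+\sum_{i=1}^n\omega_i .$$

Let $W\ge1$ be the total weight of all sensors, and set $\rho=\varepsilon\mu\tau^2/W^2$ and $\delta=\varepsilon^3\rho$. A sensor of weight $\omega$ gets mass $\rho\omega/(-u\cdot y_I)$, so its mass times its position is $\rho\omega\hat y_I$. The total sensor mass is at most $2\rho W\le2\varepsilon\mu\tau^2$.

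**Guards and pivot.** The guards are as in Definition B.1. The pivot's position is given by

$$\varepsilon v=-\rho\Big(\omega_0\sum_{i=0}^n\hat y_{C_i}+\sum_{i=1}^n\omega_i\frac{\hat y_{A_i}+\hat y_{B_i}}2+\frac{h}{50}u\Big).$$

Thus $v$ is a negative multiple of $Y+O(\varepsilon^2)$, and $8\rho\le\varepsilon|v|=O(\rho W)$. Since $u\cdot Y=-1$ and $|Y|<9$, the prior is a lock. It has $5n+4$ clusters, and all the numbers are rationals of polynomial bit length.

**Selections.** A sign vector $e$ *selects* every $C_i$, together with $A_i$ if $e_i=1$ and $B_i$ if $e_i=-1$. Let $N(e)$ be the value of $N$ for the cell formed by the pivot and the selected sensors. Then

$$N(e)=\rho\Big(\sum_ie_i\omega_i\frac{\hat y_{A_i}-\hat y_{B_i}}2-\frac h{50}u\Big),\qquad 
u_\pm\cdot N(e)=\rho h\Big(\pm\sum_ie_iq_i-\frac12\mp\frac h{10}\Big). \tag{7}$$

### C.2 A Solution Gives an Equilibrium

Suppose $\sum_ie_iq_i=0$. Pool the two guards. Pool the pivot with the selected sensors. For each item $i$:

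- if $e_i=1$, separate its anchors and pool $B_i$ with the lower one;
- if $e_i=-1$, pool both anchors with $A_i$.

Up to errors $O(\varepsilon\tau^2)$, the actions are $g$, $0$, and either $x(z_i\pm3)$ or $x(z_i)$ for each item.

Among these heights, each lies at least $1$ outside every selected window. Each unselected window contains exactly one of them, that of its sensor's cell, at least $1$ from its ends. By (6) and the table, every sensor prefers its assigned action by at least $\tau^2$ before errors. Every anchor is assigned to the nearest height, again with margin at least $\tau^2$. The pivot has a constant margin. These preferences survive the errors.

By (7), $u_\pm\cdot N(e)\le-0.4\rho h$. The guards' action is $g+O(\delta)$, and $a_v=N(e)/P+O(\delta)$ with $P\le2\varepsilon$. So a guard's loss at $a_v$ exceeds its assigned loss by at least $0.4\rho\varepsilon-O(\delta)>0$. The light actions are much worse for the guards.

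This is a deterministic equilibrium. Its learner loss is $O(\varepsilon^3)$, while $\operatorname{Var}(\pi)$ is at least a constant times $\varepsilon$. Property 1 follows.

### C.3 An Influential Equilibrium Gives a Solution

Take any influential equilibrium and apply Lemma B.1. Say that a sensor *stays* if it uses $a_v$.

**Step 1: all anchors are in light cells.** Otherwise, by part (a), there is no light cell and all anchor mass is in the pivot's cell. Then $N=2\varepsilon^4(X+O(\varepsilon))$, so $u\cdot N\ge13\varepsilon^4$. The right side of (2) is $O(\varepsilon^7)$, a contradiction.

It follows that $|N|=O(\rho W)$. Part (b) now gives $|a_v|=O(\varepsilon\tau^2)$ and

$$u_\pm\cdot N\le O(\varepsilon^3\rho). \tag{8}$$

**Step 2: every $C_i$ stays.** Each unit of sensor weight in the pivot's cell contributes $-\rho$ to $u\cdot N$. Suppose some $C_i$ does not stay. Compared with the all-plus selection, the cell loses weight at least $\omega_0$ and gains at most $\sum_{i\ge1}\omega_i$. By (7), $u\cdot N\ge\rho(1-h/2)$, contradicting (8).

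**Step 3: light actions lie near the items.** Write the action of a light cell as $(-7+\tau^2\sigma,\ 7+\tau\zeta)$, where $-\delta\le\tau^2\sigma\le2.1$. If the sensor with window $(t,t')$ stays, then (6) gives

$$(\zeta-t)(\zeta-t')\ge11\sigma-O(\varepsilon)\ge-O(\varepsilon). \tag{9}$$

Every window has length at least $4$, so

$$\zeta\notin[t+\tfrac14,\ t'-\tfrac14]. \tag{10}$$

The nominal heights of all light clusters lie between the midpoints of $C_0$ and $C_n$. By Step 2 and (10), $|\zeta-z_j|<4.25$ for some $j\in\{1,\dots,n\}$. We say that the action *occupies site $j$*. Applying (9) to $C_{j-1}$ gives $11\sigma\le9z_j+1$, so $\sigma\le z_j$.

**Step 4: each item uses its nearest occupied site.** A type in the anchor at $x(t)$ loses $25+\tau^2[(\zeta-t)^2-\eta]$ at an action of site $j$, where $-1\le\eta\le10z_j+1$.

Consider an anchor of item $k$ and two actions with heights $\zeta,\zeta'$ at sites $i<j$. We have

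$$(\zeta'-t)^2-(\zeta-t)^2=(\zeta'-\zeta)(\zeta+\zeta'-2t).$$

The first factor is at least $z_j/2$. The second is within $16$ of $z_i+z_j-2z_k$, which is a nonzero multiple of $\Lambda\ge50$. So the product has the sign of $z_i+z_j-2z_k$ and absolute value at least $17z_j$. This outweighs the terms $\eta$. Both anchors of item $k$ therefore use only the occupied site nearest to $z_k$.

**Step 5: every item occupies its own site.** Let $S_j\ni j$ be the set of items using an occupied site $j$. In every cell, the heights of the types average to the height of the action. Sum this identity over the cells at site $j$. The sensors and the spreading contribute $O(\varepsilon\mu)$, so

$$\Big|\sum_{k\in S_j}(z_k-z_j)\Big|\le4.25n+O(\varepsilon)<\Lambda .$$

Hence $\sum_{k\in S_j}(3^k-3^j)=0$. If the smallest element $k$ of $S_j$ were less than $j$, this sum would be $3^k$ modulo $3^{k+1}$. So all terms are nonnegative, and $S_j=\{j\}$.

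All $n$ sites are therefore used with positive probability. Counting also the pivot's action and a guard action proves Property 3.

**Step 6: $A_j$ and $B_j$ cannot both stay.** Since $S_j=\{j\}$, the same sum shows that the actions used by item $j$ have average height $z_j+O(\varepsilon)$. So one of them has $\zeta\in[z_j-4.25,\ z_j+0.5]$. If both sensors stayed, (10) would exclude

$$[z_j-5.75,\ z_j-1.25]\cup[z_j-1.75,\ z_j+1.75],$$

which covers that range.

**Step 7: reading off the signs.** By Step 6, some sign vector $e$ selects every sensor that stays. Then $N$ is obtained from $N(e)$ by removing sensor mass. Since $u_\pm\cdot\hat y_I=-1+O(h)<0$, we have $u_\pm\cdot N\ge u_\pm\cdot N(e)$. Combining (7) and (8) for both signs, and dividing by $\rho h=\rho\varepsilon^2$, gives

$$\Big|\sum_ie_iq_i\Big|\le\frac12+O(\varepsilon)<1 .$$

The sum is an integer, so it is zero. This proves Property 2 and completes the proof of Theorem 5.1. ∎
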